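# STIEFEL MANIFOLD OPTIMIZATION CAN TAKE EXPONENTIAL TIME ON STRONGLY CONVEX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keeping the layers of a deep linear policy orthogonal reduces its learning dynamics to a low-dimensional equation, and this has been proposed as a source of acceleration. We show how slow that equation can be. We construct linear-quadratic regulators with polynomially bounded data whose cost is strongly convex on the whole policy class. From random orthogonal initialization, Stiefel policy gradient needs time exponential in the state dimension to reach an inverse-polynomial accuracy. Ordinary gradient flow needs polynomial time. The bound holds in the infinite-width limit. With noiseless observations, it also holds for small Cayley steps at any depth and any width above a polynomial threshold. It survives arbitrary errors of inverse-polynomial size in the policy gradient, and among bounds with this robustness it is optimal up to a logarithm in the exponent. Adding a small damping term to the equation restores polynomial time on strongly convex objectives.

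## 1 INTRODUCTION

A policy gradient method combines an objective, a parameterization and an optimizer. The linear-quadratic regulator (LQR) is useful for separating their effects, because its objective is benign: gradient descent on the feedback matrix converges globally at a polynomial rate (Fazel et al., 2018). Anonymous (2026) study LQR with high-dimensional observations and deep linear networks whose layers lie on the Stiefel manifold. They reduce this *upstairs* learning process to a *downstairs* differential equation in the latent dimensions, and they interpret a depth factor in the equation as acceleration. Their theorem does not say how long the equation takes to find a good policy.

There are reasons to expect a polynomial bound, at least for convex objectives. Commuting parameterizations follow a mirror flow (Li et al., 2022), and so inherit its convex guarantees. Unconstrained two-layer linear networks with isotropic initialization converge linearly on smooth Polyak–Łojasiewicz losses (Zhang & Peyré, 2026). The exponential lower bounds for gradient descent (Du et al., 2017) and softmax policy gradient (Li et al., 2021a) use objectives that are already nonconvex before any reparameterization. For convex losses, Xiong et al. (2023) prove that overparameterization can degrade a linear rate to a polynomial one. Barakat et al. (2026) obtain linear regret from adversarially changing losses.

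We show that no polynomial bound holds for the Stiefel dynamics, even on a fixed, strongly convex LQR cost with an exact critic. The delay does not depend on an exact symmetry, and small errors in the gradient cannot remove it, however they are chosen. We also prove a nearly matching upper bound for the most favorable errors. As in Du et al. (2017) and Li et al. (2021a), the trajectory visits plateaus of geometrically increasing length. The new ingredients are a sequence of avoided eigenvalue crossings, which makes such plateaus compatible with convexity and gradient errors, and an embedding of the resulting objective into a fully observed LQR.

## 2 GRADIENT UPDATES ON THE STIEFEL MANIFOLD

We write $\|\cdot\|$ for the Frobenius norm. Given an orthogonal weight $W$ with Euclidean gradient $D_W$, the Cayley update (Wen & Yin, 2013) is

$$W^+=\mathrm{Cay}(\eta\Omega_W)W,\qquad \Omega_W=D_WW^\top-WD_W^\top,\qquad \mathrm{Cay}(\Omega)=(I+\Omega/2)^{-1}(I-\Omega/2). \tag{1}$$

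Its downstairs counterpart is the operator $\operatorname{grad}(K;D):=D-KD^\top K$.

## 3 LQR WITH ORTHOGONAL POLICIES

We use the model of Anonymous (2026), written with costs instead of rewards. The state $s_t\in\mathbb R^{d_s}$ is observed as $o_t=Ms_t\in\mathbb R^d$. The policy is $W_LW_{L-1}\cdots W_1o_t$, where $W_1,\dots,W_{L-1}$ are trainable orthogonal matrices and $W_L\in\mathbb R^{d_a\times d}$ is fixed with orthonormal rows. In terms of the summary matrix $K=W_L\cdots W_1M$,

$$ds_t=(G+HK)s_t\,dt+\sigma H\,dw'_t+\Sigma\,dw_t,\qquad J(K)=\mathbb E\int_0^\infty e^{-\beta t}s_t^\top(Q+K^\top RK)s_t\,dt .$$

We keep both assumptions of that work.

**Assumption 1** (Discounted stability). *The matrix $G+HK-\frac\beta2I$ is Hurwitz for every policy in the class.*

**Assumption 2** (Orthonormal observations). *$M^\top M=I$.*

For $d\ge d_s+d_a$, the policy class is the ball $\mathbb B=\{K:\|K\|_{\rm op}\le1\}$, since every contraction is a corner of an orthogonal matrix. Let $J^\star=\min_{\mathbb B}J$. After absorbing the factor $L-1$ into parameter time $\tau$, the downstairs actor equation is

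$$\dot K=-\operatorname{grad}\big(K;\nabla J(K)+\Xi_\tau\big). \tag{2}$$

Here $\Xi_\tau$ is the error in the policy gradient, which is zero for an exact critic. Haar initialization gives $K_0\to0$ as $d\to\infty$.

## 4 THEORETICAL RESULT: EXPONENTIAL LEARNING TIME

**Theorem 1** (Lower bound). *There are absolute constants $C,c>0$ such that, for every integer $n\ge C$ and every $\kappa\ge n^C$, some LQR instance with $d_a<d_s\le Cn\log n$, $\beta=\sigma=1$ and $s_0=0$ has the following properties.*

1. *Assumption 1 holds and $\|G\|,\|H\|\le\kappa$. The eigenvalues of $Q$, $R$ and $\Sigma\Sigma^\top$ lie in $[1/\kappa,\kappa]$. On $\mathbb B$, we have $\|\nabla J\|\le\kappa$ and $\kappa^{-1}I\preceq\nabla^2J\preceq\kappa I$.*
2. *From $\|K_0\|\le1/\kappa$, the flow $\dot K=-\nabla J(K)$ reaches cost at most $J^\star+1/\kappa$ by time $C\kappa\log\kappa$.*
3. *Every solution of (2) with $\|K_0\|\le1/\kappa$ and $\|\Xi_\tau\|\le1/\kappa$ satisfies*
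$$J(K_\tau)>J^\star+1/\kappa\qquad\text{for all }\tau\le\kappa^{cn}.$$
4. *Let $L\ge2$ and $d\ge\kappa^4$, let Assumption 2 hold, and initialize the layers independently from Haar measure. Run (1) with steps $(L-1)\eta_k\le1/\kappa$, backpropagating any estimates within $1/\kappa$ of $\nabla J$. With probability at least $1-1/\kappa$, the first $\kappa^{cn}$ iterates all have cost above $J^\star+1/\kappa$.*

For $\kappa=n^C$ the data are polynomially bounded and the learning time is $2^{\Omega(d_s)}$. The flow in part 2 is the one followed by the same network, with $L=2$, when the orthogonality constraint is dropped.

**Theorem 2** (Upper bounds). *Let $m=\min(d_s,d_a)$ and $\kappa\ge\max(8,d_s+d_a)$. Let $J$ be any convex function on $\mathbb B$ whose gradient is bounded by $\kappa$ and $\kappa$-Lipschitz. Start from $K_0=0$.*

1. *For some error signal with $\|\Xi_\tau\|\le1/\kappa$, equation (2) reaches $J^\star+1/\kappa$ by time $\kappa^{Cm}$, where $C$ is absolute.*
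2. *If $J$ is also $1/\kappa$-strongly convex, then $\dot K=-\operatorname{grad}(K;\nabla J)-\kappa^{-4}K$ reaches $J^\star+1/\kappa$ by time $\kappa^7$.*

For $\kappa\ge m^C$, the best lower bound that tolerates all errors of size $1/\kappa$ therefore lies between $\kappa^{\Omega(m/\log m)}$ and $\kappa^{O(m)}$ for convex LQR costs. For general strongly convex quadratics it is $\kappa^{\Theta(m)}$, because the quadratic of Appendix B has $m=n+3$.

**The source of the delay.** Call $Z=I-KK^\top$ the *slack*. If $\dot K=-\operatorname{grad}(K;D)$, then

$$\dot Z=KD^\top Z+ZDK^\top. \tag{3}$$

The slack changes multiplicatively for every $D$, including an erroneous one. A singular value pushed toward $1$ for time $T$ comes exponentially close to $1$, and a force weaker by a factor $\mu$ needs time about $T/\mu$ to bring it back. Our example releases singular values one at a time while pushing the later ones outward.

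Convexity resists this arrangement, since at a suboptimal plateau some direction must be pulled inward to pay for the outward forces. If one singular value always played that role, it would soon be released. In our example, avoided crossings pass the role to a more deeply saturated singular value at every stage.

## 5 DISCUSSION

The upstairs–downstairs reduction cannot be strengthened to a polynomial convergence guarantee under its assumptions, even after adding strong convexity and an exact critic. Depth does not help, since it only rescales time (Ablin, 2020).

The damping in Theorem 2 has an interpretation on the manifold. For even $d$, multiply $W_1$ on the right by $\cos\phi\,I+\sin\phi\,\mathcal J$, where $\mathcal J$ is a uniformly random skew-symmetric orthogonal matrix. This sends $K$ to $\cos\phi\,K$, up to an error of mean square at most $d_ad_s/(d-1)$. Isotropic noise in the weights thus creates slack, whereas errors in the downstairs gradient only rescale it.

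Our lower bound concerns inverse-polynomial accuracy, and the norm constraint is active at the best policy of our LQR instance. The finite-width statement assumes noiseless observations. The first upper bound uses specially chosen errors. We make no claim about manifold Muon, whose normalized update differs from (1).

## A FROM WEIGHT UPDATES TO DOWNSTAIRS TRAJECTORIES

The lower bound uses only the following properties of the dynamics.

**Definition 1.** An *$\varepsilon$-trajectory* of an objective $F$ is a locally Lipschitz pair $(K_\tau,Z_\tau)$, with $Z$ symmetric and $\|K_0\|\le\varepsilon$, such that almost everywhere

$$\|\dot K+\operatorname{grad}(K;\nabla F(K))\|\le\varepsilon,\qquad \|Z-(I-KK^\top)\|\le\varepsilon,$$

$$\dot Z=\mathcal AZ+Z\mathcal A^\top\quad\text{for some measurable }\mathcal A_\tau\text{ with }\|\mathcal A-K\nabla F(K)^\top\|\le\varepsilon .$$

For small $\varepsilon$ we have $Z_0\succ0$, and hence $Z_\tau\succ0$ for all $\tau$. By (3), a solution of (2) with $\|K_0\|,\|\Xi\|\le\varepsilon$ stays in $\mathbb B$ and gives a $2\varepsilon$-trajectory.

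**Lemma 1.** *One Cayley update of all layers, with downstairs gradient estimate $D$, has an interpolation $K_\tau\in\mathbb B$ for $0\le\tau\le h:=(L-1)\eta$. If $h\|D\|$ is below an absolute constant, then $Z=I-KK^\top$ satisfies $\dot Z=\mathcal AZ+Z\mathcal A^\top$, and*

$$\|\dot K+\operatorname{grad}(K;D)\|+\|\mathcal A-KD^\top\|\le Ch\|D\|^2$$

*with $C$ absolute.*

*Proof.* Let $V=W_{L-1}\cdots W_1M$ and $\Omega=W_L^\top DV^\top-VD^\top W_L$. The chain rule gives $\Omega_{W_l}=\Pi_l^\top\Omega\Pi_l$, where $\Pi_l=W_{L-1}\cdots W_{l+1}$. The updated product telescopes, as in Ablin (2020), to $V^+=\mathrm{Cay}(\eta\Omega)^{L-1}V$.

Set $p_\tau(\Omega)=\mathrm{Cay}(\tau\Omega/(L-1))^{L-1}$ and $K_\tau=W_Lp_\tau(\Omega)V$. We have

$$\begin{pmatrix}W_L\\V^\top\end{pmatrix}\Omega=\mathcal N\begin{pmatrix}W_L\\V^\top\end{pmatrix},\qquad \mathcal N=\begin{pmatrix}-K_0D^\top&D\\-D^\top&K_0^\top D\end{pmatrix}.$$

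Thus $W_Lp_\tau(\Omega)=E_1W_L+E_2V^\top$, where $(E_1,E_2)$ is the first block row of $p_\tau(\mathcal N)$. Multiplying by $V$ and by $I-VV^\top$ gives $K_\tau=E_1K_0+E_2$ and $Z_\tau=E_1Z_0E_1^\top$. The derivative of $p_\tau(\mathcal N)$ is within $Ch\|D\|^2$ of $-\mathcal N$, uniformly in $L$. Take $\mathcal A=\dot E_1E_1^{-1}$. □

## B A HARD STRONGLY CONVEX QUADRATIC

### B.1 Construction

Let $n$ exceed a large absolute constant, and set

$$0<\mu\le1/n,\qquad N=\mu^{-3},\qquad \rho=N^6,\qquad\gamma=\rho^{-6},\qquad\delta=\alpha^8 .$$

The parameter $\alpha$ is a sufficiently high fixed power of $\mu$. In this appendix, **$O(\cdot)$ hides factors bounded by a fixed power of $1/\mu$, independent of $\alpha$ and of time.** The letter $C$ denotes absolute constants.

For $v\in\mathbb R^2$ and $j=1,\dots,n$, let $a_j(v)=1+Nv_2-(j+1)v_1$. Define

$$A(v)=\begin{pmatrix}\rho(1+v_1)&\rho v_2&0\\ \rho v_2&\rho(1-v_1)&\gamma\mathbf 1^\top\\0&\gamma\mathbf 1&\operatorname{diag}(a_j(v))\end{pmatrix},$$

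$$\ell(v)=\tfrac{N^5}2|v|^2-\tfrac12\sum_ja_j(v)^2+\ell_1(v),\qquad \ell_1(v)=\tfrac{N^3}3v_2(1-v_1)-\tfrac{N^2}4v_2^2-\mu Nv_2 .$$

Partition $K\in\mathbb R^{(n+3)\times(n+4)}$ as $\begin{pmatrix}X&B_1\\B_2&\xi\end{pmatrix}$ with $\xi\in\mathbb R^{1\times2}$. Put $v=v^0+\xi^\top/\alpha$, where $v^0=(\rho^3,0)^\top$. Our objective is

$$f(K)=\tfrac12\|X-I+\delta A(v)\|^2+\tfrac12\|B_1\|^2+\tfrac12\|B_2\|^2+\delta^2\ell(v)+\tfrac{\alpha^7}2\sum_{(i,j)\in\mathcal I}(e_i^\top B_1g_{ij}+B_2e_j)^2 . \tag{4}$$

Here $g_{ij}=\nabla A_{ij}$, and $\mathcal I$ is the set of the $n+4$ nonconstant entries of $A$. The last term is needed only in Appendix C.

Since $\nabla^2\ell\succeq\frac12N^5I$, the quadratic $f$ is strongly convex, with modulus at least a fixed power of $\mu$. Also $\ell(v)\ge\ell(0)+1$ when $|v|\ge1/2$. The matrix $K^\circ=\operatorname{diag}(I-\delta A(0),-\alpha v^{0\top})$ is a contraction with $f(K^\circ)=\delta^2\ell(0)$. Therefore

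$$|v|\ge\tfrac12\quad\Longrightarrow\quad f(K)\ge f(K^\circ)+\delta^2 . \tag{5}$$

### B.2 Separation of the Eigenvalues

Write $v=r(\cos\varphi,\sin\varphi)$ and $x=N\varphi$, and let

$$\mathcal V=\{1/2\le r\le2\rho^3,\ |x|\le n+2\}.$$

For $\gamma=0$, the eigenvalues of $A(v)$ would be $\rho(1+r)$, $b:=\rho(1-r)$ and $a_1,\dots,a_n$. By Weyl's inequality, the actual eigenvalues $\lambda_0\ge\dots\ge\lambda_{n+1}$ are within $\gamma\sqrt n$ of these numbers in sorted order.

**Lemma 2.** *On $\mathcal V$, we have $\lambda_i-\lambda_{i+1}\ge\gamma$ for every $i$.*

*Proof.* Diagonalize the leading $2\times2$ block. The entry coupling $b$ to each $a_j$ becomes $\gamma\cos(\varphi/2)\ge0.9\gamma$. Consecutive $a_j$ differ by $v_1\ge0.4$, and $\rho(1+r)$ exceeds the other diagonal entries by at least $1$. If $b$ is at least $0.1$ from every $a_j$, Weyl's inequality suffices.

Otherwise exactly one $a_j$ is within $0.1$ of $b$. Their $2\times2$ block has eigenvalues at least $1.8\gamma$ apart, and its spectrum is at least $0.2$ from that of the complementary block. Deleting an off-diagonal block $E$ between diagonal blocks whose spectra are $g$ apart changes each sorted eigenvalue by at most $\|E\|_{\rm op}^2/g$ (Li & Li, 2005). Here this is at most $Cn\gamma^2<0.1\gamma$. □

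In particular, $A(v)=U(v)\Lambda(v)U(v)^\top$ on $\mathcal V$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and the orthogonal matrix $U$ is smooth with derivative $O(1)$.

### B.3 Effective Dynamics of the Slack

We use a slow time $u$, with $du=\alpha^{14}d\tau$, and denote $d/du$ by a prime. The next proof uses two classical devices: inversion of a Riccati equation, as for Oja's flow (Yan et al., 1994), and diagonalization of a linear system with separated rates (Coppel, 1978).

**Lemma 3.** *Let $(K,Z)$ be an $\alpha^{20}$-trajectory of $f$, and let $\tau_0=\alpha^{-3}$. Then $v=v^0+O(\alpha)$ on $[0,\tau_0]$. On any finite interval $[\tau_0,T]$ where $v\in\mathcal V$, there are functions $\alpha^{-5}\ge y_0\ge\dots\ge y_{n+1}>0$, with a common initial value at least $\alpha^{-5}/6$, such that*

$$\tfrac12\alpha^6y_i'=y_i\big(\lambda_i(v)+O(\alpha)-y_i\big), \tag{6}$$

$$v'=\sum_iy_i\nabla\lambda_i(v)-\nabla\big(\tfrac12\|A\|^2+\ell\big)(v)+O(\alpha)(1+y_0). \tag{7}$$

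*Proof.* **Approach to the boundary.** Let $I_0=\operatorname{diag}(I,0)$, and let $\mathcal H$ set the $\xi$ block to zero. Then $\nabla f(K)=\mathcal H(K-I_0)+O(\alpha^7)$. Without the error term, the flow from zero is $k_\tau I_0$, where $\dot k=(1-k)(1-k^2)$. Hence

$$(1+2\tau)^{-1}\le1-k_\tau\le(1+\tau)^{-1}.$$

The linearization along this solution is

$$E\mapsto-\mathcal HE+k^2I_0(\mathcal HE)^\top I_0-k(1-k)(EI_0^\top I_0+I_0I_0^\top E),$$

whose inner product with $E$ is nonpositive. So $E=K-kI_0$ satisfies $\frac d{d\tau}\|E\|\le O(\alpha^7)+O(\|E\|^2)$. This gives $E=O(\alpha^4)$ on $[0,\tau_0]$ and proves the first claim.

Let $T'\le T$ be maximal such that $\|K-\operatorname{diag}(I,\xi)\|_{\rm op}\le3\alpha^3$ on $[\tau_0/2,T']$. We have shown that $T'\ge\tau_0$. On this interval, $K=I_0+O(\alpha)$ and $\nabla f=O(\alpha^3)$.

**Decay of the nonsymmetric part.** Let $\bar X=(X+X^\top)/2$, $\bar K=\operatorname{diag}(\bar X,\xi)$, and now $E=K-\bar K$. The vector field at $\bar K$ is block diagonal with a symmetric first block, so it is orthogonal to $E$. The difference between the fields at $K$ and $\bar K$ is $-E+I_0E^\top I_0+O(\alpha)\|E\|$. The first block of $E$ is skew-symmetric, so $\langle E,I_0E^\top I_0\rangle\le0$. Thus

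$$\tfrac d{d\tau}\|E\|\le-\tfrac12\|E\|+\alpha^{20},$$

and $E=O(\alpha^{20})$ on $[\tau_0,T']$.

Put $Y=(I-\bar X)/\delta$. The $\xi$ block of the dynamics now reads

$$v'=-(I+O(\alpha))\,\nabla_v\big[\tfrac12\|A(v)-Y\|^2+\ell(v)\big]+O(\alpha). \tag{8}$$

As $Y=O(\alpha^{-5})$, it follows that $\dot v=O(\alpha\delta)$.

**A linear equation for the inverse slack.** Partition $Z$ and $\mathcal A$ according to the rows of $K$. Let $\hat Z=Z_{11}-Z_{12}Z_{22}^{-1}Z_{21}$. Differentiating $\hat Z^{-1}=(Z^{-1})_{11}$ gives the exact identity

$$\tfrac d{d\tau}\hat Z^{-1}=-\hat Z^{-1}\hat{\mathcal A}-\hat{\mathcal A}^\top\hat Z^{-1},\qquad\hat{\mathcal A}=\mathcal A_{11}-Z_{12}Z_{22}^{-1}\mathcal A_{21}.$$

Since $Z_{12}=O(\alpha^{20})$ and $Z_{22}\ge1/2$,

$$\hat Z=I-\bar X^2+O(\alpha^{20}),\qquad\hat{\mathcal A}=\bar X(\bar X-I+\delta A)+O(\alpha^{20}).$$

Let $\mathcal W=\bar X(I+\bar X)^{-1}$ and $\tilde A=(\hat{\mathcal A}+\hat Z\mathcal W)/\delta$. Then $\tilde A=A+O(\alpha)$, and $\Psi=2\delta\hat Z^{-1}$ satisfies

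$$\delta^{-1}\dot\Psi=-\Psi\tilde A-\tilde A^\top\Psi+4\mathcal W,\qquad4\mathcal W=2I+O(\alpha). \tag{9}$$

**Diagonalization.** Write $U^\top\tilde AU-\delta^{-1}U^\top\dot U=\Lambda+\mathcal E$, where $\mathcal E=O(\alpha)$. We seek $S$ with unit diagonal such that

$$\delta^{-1}\dot S=(\Lambda+\mathcal E)S-S\tilde\Lambda,\qquad\tilde\Lambda=\Lambda+\operatorname{diag}(\mathcal ES).$$

The off-diagonal equations are

$$\delta^{-1}\dot S_{ij}=(\lambda_i-\lambda_j)S_{ij}+(\mathcal ES)_{ij}-S_{ij}(\mathcal ES)_{jj}.$$

Integrate forward from $S_{ij}(\tau_0)=0$ when $\lambda_i<\lambda_j$, and backward from $S_{ij}(T')=0$ otherwise. By Lemma 2, each integral kernel has mass at most $1/\gamma$. The resulting map is a contraction on $\{\sup_\tau\|S-I\|\le1\}$. Its fixed point has $S=I+O(\alpha)$ and $\tilde\Lambda=\Lambda+O(\alpha)$, uniformly in $T'$.

**Comparison.** By (9), $\tilde\Psi=(US)^\top\Psi(US)$ satisfies

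$$\delta^{-1}\dot{\tilde\Psi}=-\tilde\Lambda\tilde\Psi-\tilde\Psi\tilde\Lambda+2I+O(\alpha).$$

Initially $\tilde\Psi=\bar y^{-1}(I+O(\alpha))$, where $\bar y=(1-k_{\tau_0}^2)/(2\delta)\in[\alpha^{-5}/6,\alpha^{-5}]$. Define $y_i$ by $\dot y_i=2\delta y_i(\tilde\Lambda_{ii}-y_i)$ and $y_i(\tau_0)=\bar y$. This is (6), and scalar comparison gives the stated ordering and upper bound.

Variation of constants preserves the positive semidefinite order, so

$$(1-O(\alpha))\operatorname{diag}(1/y_i)\preceq\tilde\Psi\preceq(1+O(\alpha))\operatorname{diag}(1/y_i).$$

Inverting gives $Y=U\operatorname{diag}(y_i)U^\top+O(\alpha)(1+y_0)$. Hence $\|K-\operatorname{diag}(I,\xi)\|_{\rm op}\le2\alpha^3$ at $T'$, which forces $T'=T$. Substituting into (8) proves (7). □

### B.4 The Sequence of Plateaus

We measure saturation on a logarithmic scale, as in analyses of incremental learning (Li et al., 2021b; Pesme & Flammarion, 2023).

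**Lemma 4.** *Every $\alpha^{20}$-trajectory of $f$ satisfies $f(K_\tau)\ge f(K^\circ)+\delta^2$ for $\tau\le\mu^{-n/4}$.*

*Proof.* Apply Lemma 3 up to the first time $v$ reaches the boundary of $\mathcal V$, capped at $\mu^{-n/4}$. All statements below are made up to that time. By (5), it suffices to show that the boundary is not reached.

**Tracking.** By (6), $w=1/y_i$ satisfies $\frac12\alpha^6w'=1-(\lambda_i+O(\alpha))w$. By (7), $\lambda_i'=O(\alpha^{-5})$. Suppose that $y_i\ge\alpha$ at some time and that $\lambda_i\ge\mu/3$ from then on. After a further slow time $\alpha^{11/2}$, we then have

$$y_i=\lambda_i+O(\alpha). \tag{10}$$

During the first $\alpha^{11/2}$ units of slow time after $\tau_0$, $v$ moves by $O(\alpha^{1/2})$ and $\lambda_1\le-1$. At the end of this period, (10) holds for $i=0$, and $y_i<\alpha$ for $i\ge1$. Call this moment $u=0$.

Let $u_0=0$. For $i\ge1$, let $u_i$ be the first subsequent time when $y_i=\alpha$. These times are nondecreasing in $i$. *Stage $k$* is the interval $[u_k,u_{k+1})$. The depth $\theta_i=\frac12\alpha^6\log(\alpha/y_i)$ satisfies

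$$\theta_i'=-\lambda_i+O(\alpha)\qquad(u<u_i). \tag{11}$$

By Lemma 2, $\theta_{i+1}-\theta_i$ is nondecreasing until $u_i$.

We prove by induction, for $0\le k\le n-2$, that

$$k+\mu/2\le x\le k+1+3\mu\ \text{ during stage }k,\qquad x(u_{k+1})\ge k+1+\mu. \tag{12}$$

For $k=0$, the first lower bound is replaced by $x\ge-\mu$. We also maintain $b\le2\mu^3$.

**The equation for $v$.** While these bounds hold in stage $k$, the uncoupled eigenvalues $\rho(1+r),a_1,\dots,a_k$ are the largest $k+1$. Each is at least $\mu/3$ from all the others. The coupling therefore changes their eigenprojections by at most $C\gamma\sqrt n/\mu$.

We have $\|\partial A/\partial v_i\|_{\rm op}\le\rho$ and $\sum_iy_i\le3\rho^4$. Also $\frac12\|A\|^2=\rho^2r^2+\frac12\sum_ja_j^2+\text{const}$. Using (10) for $y_0$ in (7) gives

$$v'=\big(\rho^2(1-r)-N^5r\big)\frac vr+\sum_{j=1}^ky_j\nabla a_j-\nabla\ell_1+e,\qquad|e|\le1. \tag{13}$$

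Since $y_j\le2n$ for $j\ge1$, the last three terms have total norm at most $2N^3r$. Thus $r$ cannot fall below $1-2N^{-7}$, which preserves $b\le2\mu^3$. By time $u_*=6\rho^{-2}\log\rho$, the radius enters $[1-2N^{-7},1]$ and stays there. Before then $|x'|\le2N^4$, so $|x|\le\mu^2$ and $\lambda_1\le3\mu^3$.

**Initial depths.** On $[0,\rho^{-2}]$ we have $r'\ge-2\rho^2r$, so $r\ge\rho^3/8$. Hence $b<a_n$, and both $-\lambda_1$ and $\lambda_i-\lambda_{i+1}$ for $1\le i<n$ are at least $r/3$. By (11), at time $\rho^{-2}$,

$$\theta_1\ge1,\qquad\theta_{i+1}-\theta_i\ge1\quad(1\le i<n). \tag{14}$$

In particular, $u_*<u_1$.

**The angular motion.** For $u\ge u_*$, Taylor expansion in $\varphi=x/N$ gives

$$|a_j-(x-j)|\le C\mu^3,\qquad|\partial_xa_j-1|\le C\mu^4,\qquad\big|\partial_x\ell_1-\tfrac12x(x-1)+\mu\big|\le C\mu^2 .$$

For $k\ge1$, the variable $x$ moves by $O(\alpha^5)$ in the first $\alpha^{11/2}$ units of stage $k$. After that, (10) holds for every $i\le k$. Taking the angular component of (13) and summing $x-j$ over $j\le k$ yields

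$$\Big|N^{-2}x'-\mu+\tfrac12(x-k)(x-k-1)\Big|\le C\mu^2 .$$

So $x'\ge N^2\mu/4$ on $[k-\mu,k+1+\mu]$, and $x'<0$ at $k+1+3\mu$. This preserves the range in (12). It also brings $x$ permanently above $k+1+\mu$ within one unit of slow time.

Throughout stage $k$, sorting the eigenvalues gives

$$\lambda_{k+1}\le\max(b,a_{k+1})+\gamma\sqrt n\le4\mu,\qquad\lambda_{k+3}\le a_{k+2}+\gamma\sqrt n\le-\tfrac12. \tag{15}$$

By (14) and the monotonicity of the depth differences, $\theta_{k+1}\ge1$ at the start of the stage, or at time $\rho^{-2}$ if $k=0$. By (11) and (15), the stage lasts at least $1/(5\mu)>1$. This completes the induction. In particular, $v$ stays in the interior of $\mathcal V$ through stage $n-2$.

**Growth of the waiting times.** Let $1\le k\le n-3$. By (15), $\lambda_{k+2}\le-1/2$ before $u_k$, so $\theta_{k+2}(u_k)\ge u_k/3$. In stages $k$ and $k+1$, this depth decreases at rate at most $5\mu$. Therefore

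$$u_{k+2}\ge\frac{u_k}{15\mu}.$$

Since $u_1\ge1$, stage $n-2$ cannot end before slow time $(15\mu)^{-\lfloor(n-2)/2\rfloor}>\mu^{-n/4}$. Parameter time exceeds slow time, and the lemma follows. □

## C REALIZING THE QUADRATIC AS AN LQR COST

We use resonating oscillators to produce the quadratic terms of $f$. Their extra state coordinates would supply unwanted slack, so we add actions that saturate those coordinates.

Now $\alpha$ is fixed. Let $\varepsilon$ be a sufficiently high fixed power of $\mu$, and let $\zeta=\varepsilon^6$. In this appendix, $O(\cdot)$ hides fixed powers of $1/\mu$ that are independent of $\varepsilon$ and of time.

### C.1 The Control System

We first write

$$f(K)=\sum_j\|P_j^\top KQ_j\|^2+\langle\Gamma,K\rangle+\text{const},\qquad\sum_jQ_jQ_j^\top\succeq I, \tag{16}$$

where the $P_j$ and $Q_j$ have at most $Cn\log n$ columns in total.

For $(i,j)\in\mathcal I$, the two corresponding terms of (4) have homogeneous part

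$$\tfrac14\sum_\pm\left[\begin{pmatrix}e_i\\\pm\alpha^{7/2}\end{pmatrix}^{\!\top}K\begin{pmatrix}e_j\\\pm\alpha^{7/2}g_{ij}\end{pmatrix}\right]^2 .$$

The other entries of $X$ form two rectangles and the off-diagonal part of an $n\times n$ block. Recursive halving partitions the latter into rectangles of total side length at most $Cn\log n$. Each rectangle supplies one term of (16), as do $B_1$, $B_2$ and $\ell$. Choosing coordinate vectors for the $Q_j$ in the $B_1$ and $B_2$ terms ensures $\sum_jQ_jQ_j^\top\succeq I$.

Assign a planar oscillator of frequency $j/\varepsilon$ to each column of $P_j$ and to each column of $Q_j$. Let $G_0$ be their block-diagonal, skew-symmetric generator, and let $d_s$ be its dimension. For a column $p$, let $\mathsf e_p$ be the first coordinate vector of its oscillator. Summing over the columns $q$ of all $Q_j$ and $p$ of all $P_j$, define

$$\mathsf C=\sum_qq\,\mathsf e_q^\top,\qquad\mathsf H=\sum_p\mathsf e_p\,p^\top .$$

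Then $\mathsf C\mathsf H=0$ and $\mathsf C\mathsf C^\top\succeq I$. Let the rows of $\mathsf C_\perp$ be an orthonormal basis of $\ker\mathsf C$. Put $\mathsf H_1=\frac12\mathsf C^\top(\mathsf C\mathsf C^\top)^{-1}\Gamma^\top$ and $\chi=4+4\max_{\|K\|_{\rm op}\le1}\|\nabla f\|$, and set

$$\mathsf T=\begin{pmatrix}\mathsf C\\\varepsilon\zeta\,\mathsf C_\perp\end{pmatrix},\qquad\tilde H=\Big(\mathsf H+\zeta\mathsf H_1,\ -\frac\chi{2\varepsilon}\mathsf C_\perp^\top\Big).$$

The instance has $\beta=\sigma=1$, $s_0=0$, and

$$G=\mathsf TG_0\mathsf T^{-1},\qquad H=\zeta\mathsf T\tilde H,\qquad\Sigma\Sigma^\top=\mathsf T\mathsf T^\top-HH^\top,$$

$$Q=\zeta^{-2}(\mathsf T\mathsf T^\top)^{-1},\qquad R=\operatorname{diag}(\varepsilon I_{n+3},\varepsilon^{-3}I).$$

Here $d_a=d_s-1$. These matrices, and the inverses of $Q$, $R$ and $\Sigma\Sigma^\top$, are polynomially bounded in $1/\mu$. We partition the feedback matrix so that $K_{11}$ is $(n+3)\times(n+4)$.

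**Lemma 5.** *On $\{\|K\|\le3\sqrt{d_s}\}$, discounted stability holds, $\nabla^2J\succeq\varepsilon^3\zeta^2I$, and the first two derivatives of $J$ are polynomially bounded in $1/\mu$. On this set, $J=\mathrm{const}+F+O(\varepsilon)$ in $C^1$, where*

$$F(K)=f(K_{11})-\chi\operatorname{tr}K_{22}+\tfrac12\langle K_{21},\mathcal MK_{21}\rangle+\langle K_{21},\mathcal LK_{11}\rangle .$$

*The linear maps satisfy $\mathcal L=O(\varepsilon^{-1})$ and $2\varepsilon^{-3}I\preceq\mathcal M\preceq O(\varepsilon^{-3})I$.*

*Proof.* Let $\tilde K=K\mathsf T$ and $\Delta=\zeta\tilde H\tilde K$. The state $\mathsf T^{-1}s$ has drift $G_0+\Delta$ and unit noise covariance. Since $G_0$ is skew-symmetric and $\|\Delta\|<1/2$, discounted stability holds. The discounted state covariance $S$ solves

$$S=I+\mathcal R(\Delta S+S\Delta^\top),\qquad\mathcal R=(\mathrm{Id}-[G_0,\cdot\,])^{-1}.$$

The map $\mathcal R$ is a contraction and preserves trace. The commutator is skew-adjoint, so the quadratic form

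$$\mathcal Q(E)=\langle E+E^\top,\mathcal R(E+E^\top)\rangle$$

is nonnegative. Expanding $J=\zeta^{-2}\operatorname{tr}S+\operatorname{tr}(R\tilde KS\tilde K^\top)$ by the Neumann series gives

$$J=\zeta^{-2}d_s+2\zeta^{-1}\operatorname{tr}(\tilde H\tilde K)+\mathcal Q(\tilde H\tilde K)+\operatorname{tr}(R\tilde K\tilde K^\top)+O(\zeta\varepsilon^{-4}).$$

The remainder bound holds in $C^2$ as a function of $\tilde K$. The Hessian in $\tilde K$ is therefore at least $2\varepsilon-O(\varepsilon^2)\ge\varepsilon$. Since $\mathsf T\mathsf T^\top\succeq\varepsilon^2\zeta^2I$, strong convexity follows. The expansion also gives the derivative bounds.

The linear term equals $\langle\Gamma,K_{11}\rangle-\chi\operatorname{tr}K_{22}+O(\varepsilon)$. Moreover,

$$\tilde H\tilde K=\mathsf HK_{11}\mathsf C-\frac\chi{2\varepsilon}\mathsf C_\perp^\top K_{21}\mathsf C+O(\zeta).$$

The nonzero eigenvalues of $[G_0,\cdot\,]$ have modulus at least $1/\varepsilon$. So $\mathcal R$ is within $\varepsilon$ of the orthogonal projection onto the matrices that commute with $G_0$. This projection deletes blocks between different frequencies, and sends $e_1e_1^\top$ to $I_2/2$ between equal frequencies. Hence

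$$\mathcal Q(\mathsf HK_{11}\mathsf C)=\sum_j\|P_j^\top K_{11}Q_j\|^2+O(\varepsilon).$$

Use (16), and collect the terms involving $K_{21}$. They include the action cost $\varepsilon^{-3}\|K_{21}\mathsf C\|^2$, which gives the lower bound on $\mathcal M$. □

### C.2 Effective Dynamics of the First Block

**Lemma 6.** *Let $(K,Z)$ be an $\varepsilon^4$-trajectory of $J$ in $\mathbb B$ on a finite interval $[0,T]$. Then $(K_{11},\hat Z)$ is an $O(\varepsilon)$-trajectory of $f$ for some $\hat Z$.*

*Proof.* Let $D=\nabla F(K)$. Then $\dot K=-\operatorname{grad}(K;D)+O(\varepsilon)$ and $\mathcal A=KD^\top+O(\varepsilon)$, with

$$D_{12}=0,\qquad D_{22}=-\chi I,\qquad D_{21}=\mathcal MK_{21}+\mathcal LK_{11}.$$

Initially $D_{21}=O(\varepsilon)$. While $\|D_{21}\|\le1$, we have $K_{21}=O(\varepsilon^2)$ and $D_{11}=\nabla f(K_{11})+O(\varepsilon)$. Each term of $(KD^\top K)_{21}$ contains $K_{21}$ or $D_{12}$, so $\dot K_{21}=-D_{21}+O(\varepsilon)$. Consequently

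$$\dot D_{21}=-\mathcal MD_{21}+O(\varepsilon^{-2}),$$

and $D_{21}=O(\varepsilon)$ throughout.

The remaining blocks satisfy

$$\dot K_{22}=\chi(I-K_{22}^2)+O(\varepsilon),\qquad\dot K_{12}=K_{11}D_{11}^\top K_{12}-\chi K_{12}K_{22}+O(\varepsilon).$$

The difference $E=K_{22}-\tanh(\chi\tau)I$ obeys $\dot E=-2\chi\tanh(\chi\tau)E-\chi E^2+O(\varepsilon)$, so it stays $O(\varepsilon)$. The homogeneous equation for $K_{12}$ contracts at rate $\chi/2$ after time $1/\chi$. Before then it amplifies by at most an absolute constant. Thus $K_{12}=O(\varepsilon)$, and

$$\mathcal A=\operatorname{diag}\big(K_{11}\nabla f(K_{11})^\top,\ -\chi\tanh(\chi\tau)I\big)+O(\varepsilon).$$

Solve the following equation backward from $P(T)=0$:

$$\dot P=(\mathcal A_{11}+P\mathcal A_{21})P-P\mathcal A_{22}-\mathcal A_{12}.$$

In backward time, its linear part contracts at rate $\chi/2$ wherever $\tau\ge1/\chi$. It amplifies by at most an absolute constant on $[0,1/\chi]$. So the solution exists on $[0,T]$ and $P=O(\varepsilon)$.

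Put $\mathsf L=(I,P)$ and $\hat{\mathcal A}=\mathcal A_{11}+P\mathcal A_{21}$. Then $\dot{\mathsf L}+\mathsf L\mathcal A=\hat{\mathcal A}\mathsf L$. It follows that $\hat Z=\mathsf LZ\mathsf L^\top$ satisfies $\dot{\hat Z}=\hat{\mathcal A}\hat Z+\hat Z\hat{\mathcal A}^\top$ exactly. Finally, $\hat Z=I-K_{11}K_{11}^\top+O(\varepsilon)$. □

## D PROOF OF MAIN RESULT: THEOREM 1

Choose $\varepsilon$ so that the error in Lemma 6 is at most $\alpha^{20}$. Take $\mu=\kappa^{-1/C}$, with $C$ large enough that $\kappa$ dominates every fixed power of $1/\mu$ used above. Part 1 follows from the construction and Lemma 5.

For part 2, let $K^\star$ minimize $J$ on $\mathbb B$. As long as $J(K)\ge J^\star$, strong convexity gives

$$\tfrac d{d\tau}\|K-K^\star\|^2\le-\kappa^{-1}\|K-K^\star\|^2 .$$

The flow therefore stays in the region of Lemma 5, where $J(K)-J^\star\le\kappa\|K-K^\star\|$. This proves part 2.

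For part 3, the solution is an $\varepsilon^4$-trajectory of $J$. Lemmas 4 and 6 give $f(K_{11})\ge f(K^\circ)+\delta^2$ until time $\mu^{-n/4}=\kappa^{n/(4C)}$. The terms of $F$ involving $K_{21}$ sum to at least $-O(\varepsilon)$, and $\operatorname{tr}K_{22}\le\operatorname{tr}I$. Hence

$$J(K_\tau)-J^\star\ge J(K_\tau)-J\big(\operatorname{diag}(K^\circ,I)\big)\ge\delta^2-O(\varepsilon)>1/\kappa .$$

For part 4, Haar invariance gives $\mathbb E\|K_0\|^2=d_ad_s/d$. By Markov's inequality, $\|K_0\|\le1/\kappa$ with probability at least $1-1/\kappa$. On this event, Lemma 1 interpolates the iterates by an $\varepsilon^4$-trajectory, because the derivatives of $J$ are bounded by fixed powers of $1/\mu$. The argument for part 3 applies, and each update advances parameter time by at most $1$. □

## E PROOF OF THEOREM 2

Notation in this appendix is local. By transposing, assume $m=d_a$. The map $D\mapsto\operatorname{grad}(K;D)$ is self-adjoint with norm at most $2$, and

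$$\|D\|_K^2:=\langle D,\operatorname{grad}(K;D)\rangle=\operatorname{tr}(D^\top ZD)+\tfrac12\|K^\top D-D^\top K\|^2 . \tag{17}$$

This identity and its transpose show that $\|\operatorname{grad}(K;D)\|$ and $\|KD^\top-DK^\top\|$ are both at most $\sqrt2\|D\|_K$.

### E.1 Favorable Gradient Errors

Let $\vartheta$ be a sufficiently high fixed power of $1/\kappa$. Here $O(\cdot)$ hides fixed powers of $\kappa$ independent of $\vartheta$. We work until the first time $J\le J^\star+1/\kappa$, and write $D=\nabla J+\Xi$.

**Rounds.** At the start of a round, let $z_1\ge\dots\ge z_m>0$ be the eigenvalues of $Z$, with unit eigenvectors $w_i$. The *type* of the round is the least $j$ with $z_j<\vartheta^j$, or $m+1$ if there is none. The round ends when $\int\|D\|_K\,d\tau$ reaches $l=\vartheta^{j/2-1/4}$.

Write $Z=\mathsf N\mathsf N^\top$, where $\mathsf N$ starts with columns $\sqrt{z_i}\,w_i$ and solves $\dot{\mathsf N}=KD^\top\mathsf N$. By (17), $\mathsf N$ moves by at most $l$ during the round, and $K$ by at most $\sqrt2\,l$. The first $j-1$ columns of $\mathsf N$ thus change by a relative amount of at most $\vartheta^{1/4}$.

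Let $A_0$ be the symmetric part of the initial $K\nabla J^\top$, compressed to the span of $w_j,\dots,w_m$. If $j\le m$, let $g$ be its top eigenvalue on that span, with unit eigenvector $q$ signed so that $q^\top w_j\ge0$. For the first $1/(10\kappa)$ units of the round, use

$$\Xi=SK,\qquad S=(qw_j^\top+w_jq^\top)/(4\kappa).$$

At all other times use $\Xi=0$.

**A long round increases the slack.** Suppose the round has lasted for time $T>1$. At some time in $[1/2,1]$, we have $\|\nabla J\|_K\le2l$. By (17), $\nabla J^\top w_i=O(\vartheta^{1/4})$ for $i<j$. The bounds following (17), together with smoothness, then give

$$K\nabla J^\top=A_0+O(\vartheta^{1/4}),\qquad\nabla J=A_0K+O(\vartheta^{1/4})$$

throughout the round. Since $A_0Z=O(\vartheta^{1/4})$, convexity gives

$$1/\kappa\le\langle\nabla J,K-K^\star\rangle=\operatorname{tr}\big(A_0(I-K^\star K^\top)\big)+O(\vartheta^{1/4}).$$

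The symmetric part of $I-K^\star K^\top$ has spectrum in $[0,2]$. Hence $j\le m$ and $g\ge1/(3m\kappa)$.

Let $x$ be column $j$ of $\mathsf N$. While the perturbation is on, $\dot x=(A_0+S+O(\vartheta^{1/4}))x$, and $x$ stays within $\sqrt{z_j}/4$ of its initial value. So $q^\top x$ increases at rate at least $\sqrt{z_j}/(8\kappa)$. When the perturbation ends, $q^\top x\ge|x|/(100\kappa^2)$.

The spectrum of $A_0$ has a gap of length at least $g/(2m)$ inside $[g/2,g]$. Let $P$ project onto the eigenvalues above this gap. On the boundary of the cone $|Px|\ge|x|/(100\kappa^2)$,

$$\frac d{d\tau}\log\frac{|Px|}{|x-Px|}\ge\frac g{2m}-O(\vartheta^{1/4})>0 .$$

So $x$ stays in the cone, and $|Px|$ grows at exponential rate at least $g/3$. The vectors $w_1,\dots,w_{j-1}$ lie in $\ker P$. The first $j$ columns of $\mathsf N$, once normalized, therefore have least singular value at least $1/O(1)$. Among these columns $x$ is the shortest, since $|x|\le2l$. It follows that

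$$z_j(T)\ge z_j(0)\,e^{gT/2}/O(1). \tag{18}$$

In particular, every round of type $j\le m$ lasts $O(\log(1/z_j))$, and a round of type $m+1$ lasts at most $1$.

**Every round decreases the cost.** In a completed round of duration $T$, let $\mathcal D=\int\|D\|_K^2\ge l^2/T$. We have

$$\dot J\le-\tfrac12\|D\|_K^2+\tfrac12\|\Xi\|_K^2 .$$

While the perturbation is on, $\|\Xi\|_K\le\|S\mathsf N\|\le\|S\|(\sqrt{z_j}+\sqrt{\tau\mathcal D})$. Hence $\int\|\Xi\|_K^2\le z_j+\mathcal D/4$. The duration bound and $z_j<\vartheta^j$ imply $z_j\le l^2/(4T)$. So $J$ decreases by at least $l^2/(4T)$. The same holds for type $m+1$, where $\Xi=0$.

Suppose that $R$ completed rounds take total time $\mathcal T$. Summing these decreases and applying Cauchy–Schwarz gives

$$R^2\le O(\vartheta^{-m-1})\,\mathcal T. \tag{19}$$

**Total time.** Let $\mathcal T_j$ be the time spent in rounds of type $j$. The potential $\Phi_j=\max\{0,\log(\vartheta^j/z_j)\}$ starts at zero and changes as follows.

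- In a round of lower type, it increases by at most $4\kappa T$, by (3).
- In a round of higher type, it increases by at most $1$, because $\mathsf N$ moves by at most $\vartheta^{1/4}\sqrt{z_j}$.
- In a round of type $j$, it decreases by at least $T/(6m\kappa)-O(\log(1/\vartheta))$, by (18) when $T>1$ and by (3) otherwise.

Since $\Phi_j\ge0$, we obtain $\mathcal T_j\le\kappa^C(R+\sum_{i<j}\mathcal T_i)$. Also $\mathcal T_{m+1}\le R$. Thus $\mathcal T\le\kappa^{Cm}R$ for a larger $C$, and (19) bounds $\mathcal T$ by $\kappa^{Cm}$ after enlarging $C$ again. The final, incomplete round lasts $O(1+\mathcal T)$, because $\log(1/z_j)\le4\kappa\mathcal T$ at its start. This proves part 1. □

### E.2 Damping

Let $\nu=\kappa^{-4}$, and add the standard convex log-determinant barrier:

$$\Phi=J-\tfrac\nu2\log\det(I-KK^\top).$$

Since $\operatorname{grad}(K;Z^{-1}K)=K$, the damped equation is $\dot K=-\operatorname{grad}(K;\nabla\Phi)$. The largest singular value $s$ of $K$ satisfies $\dot s\le\kappa(1-s^2)-\nu s$. Hence $Z\succeq\frac\nu{2\kappa}I$ at all times. By (17) and strong convexity,

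$$\dot\Phi\le-\frac\nu{2\kappa}\|\nabla\Phi\|^2\le-\kappa^{-6}(\Phi-\min\Phi).$$

Evaluating $\Phi$ at $(1-\nu)K^\star$ gives

$$\min\Phi\le J^\star+\nu\kappa\sqrt m+\tfrac12\nu m\log(1/\nu)\le J^\star+1/(2\kappa).$$

Finally, $J\le\Phi$ and $\Phi(0)-\min\Phi\le\kappa\sqrt m$. So $J\le J^\star+1/\kappa$ at time $\kappa^7$. □
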